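# Polyhedral universality of the periodogram of a linear process, and wavelet-Fisz thresholds at all scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral procedures are often calibrated as if the periodogram ordinates were independent exponential variables. The noise-free wavelet-Fisz thresholds of Fryzlewicz, Nason and von Sachs use this model at all scales simultaneously, and at tail probabilities far beyond the reach of the central limit theorem.

We prove a general principle which justifies such calibrations. Consider a linear process with filter satisfying $\sum_j|j||\beta_j|<\infty$, positive spectral density, and iid innovations with a finite moment of order greater than four. Its untapered periodogram at the Fourier frequencies in $(0,\pi)$ and the exponential model give asymptotically the same probability to every cone defined by polynomially many linear inequalities, uniformly over such cones. The coefficients of the inequalities are arbitrary, and the innovations may be discrete. It follows that wavelet-Fisz thresholds calibrated exactly in the exponential model have the noise-free reconstruction property, for every wavelet and with no scale omitted. The exponent four cannot be lowered, and the principle does not extend to all convex cones.

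**Key words:** periodogram, wavelet-Fisz, noise-free reconstruction, invariance principle, polyhedral cones, local limit theorem.

## 1 Introduction

Much of frequency-domain inference rests on one approximation: the periodogram is the spectral density multiplied by independent standard exponential variables. For a fixed number of frequencies this is a classical theorem. In applications it is used for all frequencies together.

Fryzlewicz, Nason and von Sachs (2008), referred to below as FNS, make particularly heavy use of it. They retain a wavelet coefficient of the periodogram when it is large relative to a local weighted sum of ordinates. Their theory discards a growing number of fine scales. The thresholds they recommend in practice cover every scale, and are derived heuristically from the exponential model. These thresholds are meant to give *noise-free reconstruction*: if the spectrum is flat, no coefficient should survive.

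Earlier justifications of the model are mainly of two kinds. The first treats one statistic at a time. Examples are the empirical distribution of the ordinates (Freedman and Lane, 1980; Shao and Wu, 2007), their maximum (Davis and Mikosch, 1999; Liu and Shao, 2010), and sums of nonlinear functions of them (Faÿ and Soulier, 2001; Faÿ, 2008). Several of these results need fewer moments, or allow more general dependence, than ours. Very small ordinates are delicate when the noise is discrete. For independent coefficients, see Konyagin and Schlag (1999), Cook and Nguyen (2021), and the work on random circulant matrices in arXiv:2612.23712.

The second kind is Gaussian approximation for averages of many ordinates, as in Neumann (1996), Liu and Wu (2010) and Xiao and Wu (2014). It does not apply at the finest scales, where the coefficients are not asymptotically normal.

Our starting point is that a wavelet-Fisz comparison is a *homogeneous linear inequality* in the ordinates. We show that, for linear processes satisfying Assumptions 2.1 and 2.2 below, the exponential model is asymptotically correct for any system of polynomially many such inequalities. One theorem therefore covers the largest and smallest ordinates, the cumulative periodogram, circular autocorrelations at all lags and multiscale statistics, separately or jointly. We know of no earlier result of this generality.

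Section 2 gives the assumptions and explains the difficulty. Section 3 states the main theorem and its limits. Section 4 treats noise-free reconstruction, and Section 5 discusses calibration. The proofs are in the Appendix.

## 2 Set-up and motivation

### 2.1 Problem set-up

We observe $X_1,\dots,X_N$ from the real process $X_t=\sum_{j\in\mathbb Z}\beta_j\varepsilon_{t-j}$. Its spectral density is $f=|\beta|^2/(2\pi)$, where $\beta(\omega)=\sum_j\beta_je^{-ij\omega}$. Fix $q>4$ and $C_0<\infty$.

**Assumption 2.1** *The $\varepsilon_t$ are iid with mean zero, variance one and $E|\varepsilon_t|^q\le C_0$.*

**Assumption 2.2** *$\sum_j(1+|j|)|\beta_j|\le C_0$ and $f\ge1/C_0$.*

No density, Cramér condition or symmetry is assumed. Put $n=\lfloor(N-1)/2\rfloor$ and $\omega_k=2\pi k/N$. We compare the vectors $I$ and $I^*$ with coordinates

$$I_k=\frac1{2\pi N}\Big|\sum_{t=1}^NX_te^{-it\omega_k}\Big|^2,\qquad I_k^*=f(\omega_k)e_k,\qquad k=1,\dots,n, \tag{1}$$

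where the $e_k$ are iid standard exponential. The frequencies $0$ and $\pi$ are omitted.

### 2.2 Motivation and existing approaches

Given a wavelet vector $\psi_\lambda\in\mathbb R^n$ and a threshold $t_\lambda$, the wavelet-Fisz rule sets the coefficient to zero when

$$\Big|\sum_k\psi_{\lambda k}I_k\Big|\le t_\lambda\sum_k|\psi_{\lambda k}|I_k. \tag{2}$$

This is a pair of linear inequalities, so the event that no coefficient survives is a polyhedral cone.

At the finest Haar scale, (2) fails when the ratio of two neighbouring ordinates falls below roughly $1/N$. For $\pm1$ noise, this asks whether a Fourier sum of $N$ terms is as small as one of its terms. A total variation approximation cannot answer the question, because the periodogram then takes finitely many values. Gaussian approximations for polytopes (Harsha et al., 2012; Chernozhukov et al., 2017) do not answer it either, since they need each facet to be an approximately normal sum.

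### 2.3 Motivation for our approach

We split each inequality into a *head*, containing boundedly many large coefficients, and a *tail*. We also set aside a sparse random set of innovations.

These innovations hardly affect the tails. However, they smooth any bounded collection of Fourier coefficients down to a polynomially small scale, provided that a few exceptional frequencies are avoided. A combinatorial lemma turns this local statement into one about all the heads simultaneously. The innovations set aside can then be replaced by Gaussian noise, which supplies enough smoothness to replace the others by Lindeberg's method.

Several ingredients are borrowed. The split into heads and tails, with the heads treated as a Boolean formula, follows O'Donnell et al. (2022). Repeated differencing of trigonometric sums comes from Konyagin and Schlag (1999) and Cook and Nguyen (2021). Lemma A.2 is a relative of Bazzi's (2009) theorem and uses the sunflower method of Rossman (2014) and Gopalan et al. (2013). Raz and Tal (2022) use low-order Boolean Fourier bounds in a replacement argument. Lemma A.1 is an analogue of the inequality of Nazarov (2003).

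## 3 Universality on polyhedral cones

### 3.1 The main result

For $A\ge1$, let $\mathcal K_N(A)$ be the class of cones

$$\{x\in\mathbb R^n:\ a_i\cdot x\le0,\ i=1,\dots,m\},\qquad m\le N^A,\quad a_i\in\mathbb R^n.$$

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, for every fixed $A$,*

$$\sup_{\mathcal C\in\mathcal K_N(A)}\big|P(I\in\mathcal C)-P(I^*\in\mathcal C)\big|\longrightarrow0\qquad(N\to\infty).$$

*The convergence is uniform over all processes satisfying the assumptions with the given $q$ and $C_0$.*

There is no arithmetic condition on $N$. The theorem also covers polytopes with polynomially many facets for the normalised periodogram $I/\sum_kI_k$, since their inequalities can be made homogeneous.

### 3.2 Ratio statistics

**Corollary 3.1** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $A$ and an integer $r$. The following hold uniformly over $m\le N^A$ and the vectors involved.*

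*(i) If $r\ge0$ and $V(x)=\#\{i\le m:a_i\cdot x>0\}$, then $P(V(I)=r)-P(V(I^*)=r)\to0$.*

*(ii) Let $1\le r\le m$, and let $c_1,\dots,c_m$ be nonzero vectors with nonnegative entries. Let $R(x)$ be the $r$th largest of the ratios $(a_i\cdot x)/(c_i\cdot x)$, defined arbitrarily if a denominator vanishes. Then*

$$\sup_y|P(R(I)\le y)-P(R(I^*)\le y)|\to0.$$

Fisher's statistic, Bartlett's statistic and the largest wavelet-Fisz ratio all have this form. No limit distribution needs to exist. Cones can also be intersected, so the theorem applies to joint distribution functions of maxima.

For example, let $\tilde I_k$ be $I_k/f(\omega_k)$ divided by its average over $k$. The event

$$\{n\min_k\tilde I_k\ge x,\ \max_k\tilde I_k\le\log n+y\}$$

is defined by $2n$ homogeneous inequalities. For $x>0$ its probability therefore tends to $\exp(-x-e^{-y})$, as it does in the exponential model.

### 3.3 Limits of the principle

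**Proposition 3.1** *(i) For every $q<4$, there are iid standardised $X_t$ with $E|X_t|^q<\infty$ and cones $\mathcal C_N\in\mathcal K_N(1)$ such that $P(I^*\in\mathcal C_N)\to1$ and $\limsup P(I\in\mathcal C_N)\le3/4$.*

*(ii) There are bounded iid standardised $X_t$ and convex cones $\mathcal C_N$ such that $P(I^*\in\mathcal C_N)\to0$ and $\liminf P(I\in\mathcal C_N)\ge1/2$.*

Homogeneity is needed as well. For $\pm1$ noise, Parseval's identity makes $\sum_kI_k$ constant up to $O_P(1)$, whereas $\sum_kI_k^*$ fluctuates on the scale $\sqrt N$.

Nor can linearity be replaced by weak dependence alone. For bounded $\varepsilon_t$, the process $X_t=\varepsilon_t\varepsilon_{t-1}$ is white noise, and $\sqrt N$ times its first sample autocorrelation has limit $N(0,E\varepsilon_t^4)$. If $E\varepsilon_t^4>1$, the single inequality $\sum_kI_k(\cos\omega_k-N^{-1/2})\le0$ has different limiting probabilities for $I$ and $I^*$.

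## 4 Noise-free reconstruction thresholds

Let $\{\psi_\lambda\}$ be any family of at most $N^A$ vectors. It may be a decimated or non-decimated wavelet system with any boundary rule, and may include the finest scale.

**Corollary 4.1** *Under Assumptions 2.1 and 2.2, uniformly over the family and the thresholds,*

$$P\{I\text{ satisfies (2) for all }\lambda\}=P\{I^*\text{ satisfies (2) for all }\lambda\}+o(1).$$

*In particular, suppose that $f$ is constant and*

$$\sum_\lambda P\Big(\Big|\sum_k\psi_{\lambda k}e_k\Big|>t_\lambda\sum_k|\psi_{\lambda k}|e_k\Big)\to0. \tag{3}$$

*Then, with probability tending to one, no coefficient survives.*

This follows at once from Theorem 3.1 and the union bound.

For a Haar vector with support of length $2L$, and $0\le t_\lambda<1$, the summand in (3) equals

$$2P\{F_{2L,2L}>(1+t_\lambda)/(1-t_\lambda)\}.$$

The $F$-quantile thresholds in Section 4 of FNS therefore satisfy (3) for the decimated Haar system. Applied to the ordinates (1), they have the noise-free property even for binary noise.

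For other wavelets, FNS approximate the quantiles by Satterthwaite's method. Our result applies to exact quantiles and to conservative bounds for them. We do not assert that the Satterthwaite approximation satisfies (3).

## 5 Implementation and scope

To calibrate a maximum of ratios, it suffices to simulate it from independent exponentials. No cumulant of the innovations has to be estimated.

The same calibration gives confidence regions. If $\mathcal C\in\mathcal K_N(A)$ and $P(e\in\mathcal C)=1-\alpha$, then

$$\{g>0:(I_k/g(\omega_k))_k\in\mathcal C\}$$

contains $f$ with probability tending to $1-\alpha$. This region constrains the shape of the spectrum but not its scale. It can impose conditions on every interval of frequencies, in the spirit of Davies and Kovac (2004).

The results are asymptotic and concern the untapered periodogram. The proof gives no useful rate, and the case of exactly four moments remains open.

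## A Proofs

Constants may depend on $q$, $C_0$, $A$ and other fixed parameters. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, $\|\cdot\|_r$ for the $L^r$ norm, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. The coordinatewise product is $a\circ e$. "With high probability" means with probability $1-o(1)$, uniformly over the processes and cones considered.

Write $Y\prec y$ if $\|Y\|_r\le C_{r,\kappa}N^\kappa y$ for all $r\ge1$ and $\kappa>0$. This relation is preserved by maxima over polynomially many variables.

We use Rosenthal's inequality for independent centred variables in a Hilbert space (see Pinelis, 1994): for $r\ge2$,

$$\Big\|\sum_sY_s\Big\|_r\le C_r\Big(\sum_sE|Y_s|^2\Big)^{1/2}+C_r\Big(\sum_sE|Y_s|^r\Big)^{1/r}. \tag{4}$$

If there are at most $N$ summands and $\|Y_s\|_r\le C_ry$ for every $r$, it gives $|\sum_sY_s|\prec(\sum_sE|Y_s|^2)^{1/2}+y$.

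### A.1 Auxiliary results

*Anticoncentration.* For $a\ne0$, put $S_a=(a\cdot e)/|a\circ e|$.

**Lemma A.1** *Let $a_1,\dots,a_m$ be nonzero, with $m\le N^A$, and let $M=\max_iS_{a_i}$. Then $P(|M|\le x)\le xN^{o(1)}$, uniformly in these vectors and in $0<x<1/2$.*

**Proof.** Let $D=D(a)$ index the $L=\lceil\log^2N\rceil$ largest $|a_k|$. We first show that

$$P(|a_{D^c}|>2|a\circ e|)\le e^{-c_1L}. \tag{5}$$

We may assume that $\alpha=\min_D|a_k|>0$. Put $w_k=\min(a_k^2,\alpha^2)$. Then $\sum w_k\ge|a_{D^c}|^2$ and $(\sum w_k)^2/\sum w_k^2\ge L$. Also $|a\circ e|^2\ge\sum w_k1\{e_k\ge1\}$ and $P(e_k\ge1)>1/3$. Hoeffding's inequality gives (5).

Now use the coordinates $y_k=\log e_k$, and let

$$\mathcal L=\sum_k\{\partial_k^2+(1-e_k)\partial_k\}.$$

Integration by parts gives $E\mathcal LF=0$ for smooth $F$ with bounded first and second derivatives. With $u=(a\circ e)/|a\circ e|$ and $S=S_a=\sum_ku_k$, we have

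$$\partial_kS=u_k-Su_k^2,\qquad \partial_k^2S=u_k-2u_k^3-2Su_k^2+3Su_k^4.$$

In particular, $|\nabla S|\ge1/2$ when $|S|\le1/2$.

Let $\chi$ be smooth and nondecreasing, equal to the identity on $[-1/2,1/2]$, and constant on each side of $[-1,1]$. The formulas above give

$$|\mathcal L\chi(S)|\le C\Big(1+|e|_\infty+\Big|\sum_k(e_k-2)u_k\Big|\Big).$$

The part of the last sum over $D$ is at most $\sqrt L(2+|e|_\infty)$. Since $Ee_k(e_k-2)=0$, (4) gives

$$\sum_{k\notin D}a_ke_k(e_k-2)\prec|a_{D^c}|.$$

On the exceptional event in (5), the whole sum is still at most $\sqrt n(2+|e|_\infty)$. Hence $W=\max_i|\mathcal L\chi(S_{a_i})|\prec1$.

Put $M_\lambda=\lambda^{-1}\log\sum_i\exp\{\lambda\chi(S_{a_i})\}$. Convexity gives $\mathcal LM_\lambda\ge-W$. Choose a smooth convex $g$ with $0\le g'\le1$, with $g''$ bounded, and with $g''\ge1/(3x)$ on $[-x,x]$. From $E\mathcal Lg(M_\lambda)=0$ we obtain

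$$E\{g''(M_\lambda)|\nabla M_\lambda|^2\}\le EW.$$

Smooth functions have equal gradients almost everywhere on the set where they agree. Letting $\lambda\to\infty$ and using Fatou's lemma therefore gives $P(|M|\le x)\le12xEW$. □

*From local to global comparison.* Let $Y$ and $Y'$ be finite random vectors whose coordinates lie in $\mathcal A\cup\{*\}$, where $\mathcal A$ is finite. Denote their laws by $P$ and $P'$. Assume that the coordinates of $Y'$ are independent and give positive probability to each letter of $\mathcal A$.

A *pattern* $\nu$ assigns letters of $\mathcal A$ to $|\nu|$ coordinates. We identify it with the event that these letters occur. Call $P$ *$(K,\eta)$-close* to $P'$ if

$$|P(\nu)/P'(\nu)-1|\le\eta\qquad\text{whenever }|\nu|\le K.$$

For $\eta\le1/2$, conditioning on $\nu$ leaves the other coordinates $(K-|\nu|,4\eta)$-close.

**Lemma A.2** *For every $w$ and $\epsilon>0$ there are $K$ and $\eta>0$, depending only on $w$ and $\epsilon$, with the following property. If $P$ is $(K,\eta)$-close to $P'$, and $\mathcal F$ is any family of patterns of size at most $w$, then the probabilities of avoiding $\mathcal F$ under $P$ and $P'$ differ by at most $\epsilon$.*

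**Proof.** We use induction on $w$. The case $w=0$ is trivial. The *mass* of a family is the sum of its $P'$-probabilities.

*Step 1: the patterns of size $w$ have mass at most a fixed $M$.* List them as $\nu_1,\nu_2,\dots$. Let $\mathcal F_0$ contain the smaller patterns, and put $\mathcal F_i=\mathcal F_0\cup\{\nu_j:j<i\}$. Under either law,

$$P(\text{avoid }\mathcal F)=P(\text{avoid }\mathcal F_0)-\sum_iP(\nu_i)P(\text{avoid }\mathcal F_i\mid\nu_i).$$

Given $\nu_i$, a pattern which overlaps it becomes impossible or smaller. The remaining patterns of size $w$ are thus among the $\nu_j$ with $j<i$. Writing $\Delta$ for the absolute difference between the two avoidance probabilities, we get

$$\Delta(\mathcal F)\le\Delta(\mathcal F_0)+\eta M+\sum_iP'(\nu_i)\Delta(\mathcal F_i\mid\nu_i).$$

Iterate this $r$ times. The indices decrease strictly, so the total weight at depth $j$ is at most $M^j/j!$. Therefore

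$$\Delta(\mathcal F)\le e^M(\epsilon'+4\eta M)+M^r/r!,$$

where $\epsilon'$ bounds the discrepancy for patterns of size at most $w-1$ and $(K-rw,4\eta)$-close laws. Choose $r$ first, and then $K$ and $\eta$ by the induction hypothesis. The bound can be made arbitrarily small.

*Step 2: reduction to bounded mass.* Take $1<R_1<\dots<R_w$. We modify the family in stages $j=w,w-1,\dots,1$. At stage $j$, define

$$\mu(\tau)=\sum\{P'(\nu\mid\tau):\ \nu\text{ in the current family},\ |\nu|=j,\ \nu\text{ extends }\tau\}.$$

While some $\tau$ with $|\tau|<j$ has $\mu(\tau)>R_j^{j-|\tau|}$, choose one of maximal size. Delete the patterns in its sum and insert $\tau$.

The procedure terminates in a family $\mathcal F'$. Taking $\tau$ empty shows that its patterns of size $j$ have mass at most $R_j^j$. Avoiding $\mathcal F'$ implies the event $V$ of avoiding $\mathcal F$.

We claim that, for any $(2w,\eta)$-close law with $\eta$ small, every $\tau$ inserted at stage $j$ satisfies

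$$P(V\mid\tau)\le\epsilon_j,\qquad\text{where }\epsilon_{w+1}=0,\quad \epsilon_j=C_w(R_j^{-1}+\eta+\epsilon_{j+1}),\quad C_w\ge1.$$

Let $U$ count the occurrences of the patterns deleted when $\tau$ was inserted, and put $\mu=\mu(\tau)$. Under $P'(\cdot\mid\tau)$, the mean of $U$ is $\mu$. Classify compatible pairs of deleted patterns by their common part. By maximality, each strict extension $\tau'$ of $\tau$ has $\mu(\tau')\le R_j^{j-|\tau|-1}\le\mu/R_j$. Hence

$$E'(U^2\mid\tau)\le\mu^2(1+2^w/R_j).$$

Under $P(\cdot\mid\tau)$, both moments change by factors within $1\pm4\eta$. Chebyshev's inequality gives $P(U<\mu/2\mid\tau)\le C(R_j^{-1}+\eta)$.

Each deleted pattern belongs to $\mathcal F$ or was inserted at an earlier stage. Thus $E(U1_V\mid\tau)\le(1+4\eta)\mu\epsilon_{j+1}$. Markov's inequality completes the proof of the claim.

Consequently, under either law,

$$P(V\text{ and some pattern of }\mathcal F'\text{ occurs})\le2\epsilon_1+2\sum_{j=1}^{w-1}R_j^j\epsilon_{j+1}.$$

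Since $\epsilon_j\le C(R_j^{-1}+\eta)$, this is arbitrarily small if $R_1,\dots,R_w$ are chosen successively large and then $\eta$ is chosen small. Step 1 applies to $\mathcal F'$ with $M=R_w^w$. □

*Gaussian smoothing.* We use the following result of Mansour (1995); see O'Donnell (2014, Section 4.4). If $g:\{-1,1\}^d\to\{0,1\}$ is a conjunction of conditions, each involving at most $w$ variables, then its Walsh coefficients satisfy

$$\sum_{|F|\le3}|\hat g(F)|\le C_w, \tag{6}$$

whatever the value of $d$.

**Lemma A.3** *Let $\Gamma$ consist of polynomially many independent standard real or complex Gaussian blocks. Let $E$ be a finite intersection of Borel conditions, each involving at most $w$ blocks. Then the absolute values of all real partial derivatives of $\mu\mapsto P(\mu+\Gamma\in E)$ of orders one to three sum to at most $C_w(\log N)^{3/2}$.*

**Proof.** A derivative involving the set $F$ of blocks equals $E\{1_E(\mu+\Gamma)H(\Gamma)\}$. Here $H$ is a product of centred polynomials, one for each block in $F$, and $|H|\le C(1+|\Gamma|_\infty)^3$.

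Let $\Gamma'$ be an independent copy of $\Gamma$. For a sign vector $x$, let $\Gamma^x$ take its $l$th block from $\Gamma$ if $x_l=1$, and from $\Gamma'$ otherwise. The function $g(x)=1_E(\mu+\Gamma^x)$ satisfies (6).

If $x_l=-1$ for some $l\in F$, then $E\{g(x)H(\Gamma)\}=0$. The derivative therefore equals $2^{|F|}E\{\hat g(F)H(\Gamma)\}$. Each $F$ corresponds to boundedly many derivatives, so summing proves the lemma. □

### A.2 A local limit theorem without a density

Fix $0<c\le1/100$ with $q(1/4-c)>1$, and set

$$\theta=c/10,\qquad\delta=N^{-c},\qquad p=N^{-4c},\qquad b=N^{3c},\qquad B=N^{1/4-c}.$$

Call $k\in\{1,\dots,n\}$ *exceptional* if the root of unity $e^{i\omega_k}$ has order at most $N^\theta$, and *regular* otherwise. There are at most $N^{2\theta}$ exceptional indices. For a set $F$ of indices and $\alpha\in\mathbb C^F$, put

$$T_\alpha(s)=\operatorname{Re}\sum_{k\in F}\bar\alpha_ke^{-is\omega_k}.$$

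**Lemma A.4** *Fix $K$. For large $N$, if $F$ consists of at most $K$ regular indices and $1/4\le|\alpha|_1\le N^4$, then $\sum_{s=1}^N\|T_\alpha(s)\|_{\mathbb T}^2\ge c_KN$.*

**Proof.** Put $Q=\lfloor N^{\theta/K}\rfloor$. Dirichlet's theorem gives $1\le u\le N^\theta$ with $\|uk/N\|_{\mathbb T}\le1/Q$ for all $k\in F$. By regularity, $e^{iu\omega_k}\ne1$.

The operator $\Delta_uT(s)=T(s+u)-T(s)$ multiplies each coefficient by a number of modulus at most $2\pi/Q$. Hence, for some $j\le C(K,\theta)$, the coefficient vector $\alpha'$ of $\Delta_u^jT_\alpha$ has $|\alpha'|_1\ge1/4$, while one more difference brings this norm below $1/4$. Put

$$g(l)=\sum_k|\alpha_k'|\,|e^{ilu\omega_k}-1|.$$

Then $g(1)<1/4$ and $g(l+1)\le g(l)+g(1)$. The average of $g(l)$ over $1\le l\le N$ is at least $|\alpha'|_1$, because each $e^{ilu\omega_k}$ has average zero. So $1/4\le g(l)<1/2$ for some $l$.

For this $l$, the function $T=\Delta_{lu}\Delta_u^jT_\alpha$ satisfies $|T|<1/2$. Parseval's identity gives

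$$\sum_s\|T(s)\|_{\mathbb T}^2=\sum_sT(s)^2\ge N/(32K).$$

By periodicity, each of the $j+1$ differences multiplies the sum of squared distances by at most four. □

Call $s$ *interior* if $\sqrt N\le s\le N-\sqrt N$. Let $J$ contain each interior site independently with probability $p$. Given $J$, let $\xi_s$, $s\in J$, be iid with mean zero, variance one, $E\xi_s^4\le C$, and $\|\xi_s\|_r\le C_rb$ for every $r$.

Let $G$ and $G'$ be independent vectors of iid complex Gaussians with $E|G_k|^2=1$, independent of everything else. Define

$$Z_k=(Np)^{-1/2}\sum_{s\in J}\xi_se^{-is\omega_k},\qquad\tilde Z=Z+N^{-2}G'.$$

**Lemma A.5** *Fix $K$. With high probability, $J$ has the following property. For every set $F$ of at most $K$ regular indices, the conditional density of $\tilde Z_F$ is $1+o(1)$ times the density of $G_F$, uniformly in $F$ and on $\{|z|_\infty\le4\sqrt{\log N}\}$.*

**Proof.** By Hoeffding's inequality, with high probability,

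$$\Big|(Np)^{-1}\sum_{s\in J}e^{2\pi ils/N}-1\{l\equiv0\bmod N\}\Big|\le N^{-1/3}\quad\text{for all }l. \tag{7}$$

With high probability we also have, for all the sets $F$ in question,

$$\sum_{s\in J}\|T_\alpha(s)\|_{\mathbb T}^2\ge c_1Np\min(1,|\alpha|^2),\qquad|\alpha|\le N^3. \tag{8}$$

For $|\alpha|_1\le1/2$, this follows from (7). For larger $\alpha$, use Lemma A.4 and Chernoff's bound at each point of an $N^{-1}$-net. Each bound fails with probability at most $e^{-c_2Np}$, and there are only polynomially many points and sets $F$. Lipschitz continuity extends the bound from the net.

Fix such a $J$, and let $\varphi(\alpha)=E\exp(i\operatorname{Re}\sum_F\bar\alpha_kZ_k)$. Let $V$ be the difference of two independent copies of $\xi_s$. The moment assumptions give $P(1\le|V|\le C)\ge c_3$. Since $1-\cos2\pi x\ge8\|x\|_{\mathbb T}^2$,

$$|Ee^{ix\xi_s}|\le\exp\{-4E\|xV/(2\pi)\|_{\mathbb T}^2\}.$$

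Multiplying over $s\in J$ and applying (8), we obtain

$$|\varphi(\alpha)|\le\exp\{-c_4\min(|\alpha|^2,Np)\},\qquad|\alpha|\le N^3.$$

The characteristic function of $\tilde Z_F$ is $\tilde\varphi(\alpha)=\varphi(\alpha)\exp(-N^{-4}|\alpha|^2/4)$. Its absolute integral over $|\alpha|>\log N$ is therefore smaller than every power of $1/N$.

For $|\alpha|\le\log N$, expand $\log\tilde\varphi$ in cumulants. By (7), the quadratic part is $-|\alpha|^2/4$, up to coefficients of size $O(N^{-1/3})$. The coefficients of order $j\ge3$ are $O(b^j(Np)^{1-j/2})$. The remainder at order $j$ has the same bound multiplied by $|\alpha|^j$.

Thus, for any fixed $D$, expanding far enough and exponentiating gives

$$\tilde\varphi(\alpha)=e^{-|\alpha|^2/4}\{1+R(\alpha)\}+O(N^{-D}),$$

where $R$ is a polynomial of bounded degree with coefficients $O(N^{-1/3})$. By Fourier inversion, the density equals

$$\pi^{-|F|}e^{-|z|^2}\{1+O(N^{-1/3}(1+|z|)^C)\}+O(N^{1-D}).$$

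On the stated region, $e^{-|z|^2}\ge N^{-16K}$. Take $D=16K+2$. □

### A.3 Proof of Theorem 3.1

The class $\mathcal K_N(A)$ is invariant under positive rescaling of the coordinates. It is therefore enough to compare $(I_k/f(\omega_k))_k$ with $e$. Fix nonzero vectors $a_1,\dots,a_m$ defining a cone. For $x\in\mathbb R^N$, write

$$\hat x_k=N^{-1/2}\sum_{s=1}^Nx_se^{-is\omega_k},\qquad1\le k\le n.$$

Adding a constant to $x$ does not change $\hat x$. If $\gamma$ is standard Gaussian in $\mathbb R^N$, we may take $e_k=|\hat\gamma_k|^2$.

**Step 1: heads, tails and enlarged events.** Let $h=\lceil(A+1)/\theta\rceil$. Let $H_i$ contain the $h$ regular indices with the largest $|a_{ik}|$. Let $a_i'$ be $a_i$ with these coordinates set to zero. For $z\in\mathbb C^n$, put

$$\sigma_i=|a_i'|+\Big|\sum_ka_{ik}'\Big|,\qquad v_i(z)=\sigma_i^{-1}\sum_ka_{ik}'|z_k|^2,$$

with $v_i=0$ if $\sigma_i=0$. Then $v_i(\hat x)=x^{\mathsf T}Q_ix$ for a symmetric circulant matrix $Q_i$. Parseval's identity gives

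$$\sum_{s'}Q_i(s,s')^2\le N^{-1},\qquad|Q_i(s,s)|\le N^{-1}. \tag{9}$$

For an integer $u$, let $E_u$ be the set of $(z,v)\in\mathbb C^n\times\mathbb R^m$ such that, for every $i$,

$$\sum_{k\in H_i}a_{ik}\big(|z_k|-u\operatorname{sgn}(a_{ik})N^{-2/3}\big)_+^2+\sigma_i(v_i-u\delta)\le0. \tag{10}$$

The vector $(|z_k|^2)_k$ lies in the cone exactly when $(z,v(z))\in E_0$. The sets $E_u$ increase with $u$, and

$$(z,v)\in E_u,\quad|z'-z|_\infty\le N^{-2/3},\quad|v'-v|_\infty\le\delta\quad\Longrightarrow\quad(z',v')\in E_{u+1}. \tag{11}$$

**Step 2: the Gaussian boundary is negligible.** We prove that

$$P\{(\hat\gamma,v(\hat\gamma))\in E_4\setminus E_{-4}\}\to0. \tag{12}$$

By union bounds, (4) and (5), the following hold with high probability, for all $i$:

- $e_k\ge N^{-6/5}$ for every $k$, and $e_k\ge N^{-3\theta}$ for every exceptional $k$;
- $\max_{k\in H_i}e_k\ge N^{-\theta}$;
- $|\sum_ka_{ik}'(e_k-1)|\le N^\theta|a_i'|$;
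- $|(a_i)_{D(a_i)^c}|\le2|a_i\circ e|$.

The first two statements give $|a_i'|_\infty\le N^{3\theta}|a_i\circ e|$. With the fourth, they give $|a_i'|\le N^{4\theta}|a_i\circ e|$. The head contributes at most $\sqrt h|a_i\circ e|$ to $a_i\cdot e$, so the third statement yields

$$\sigma_i\le|a_i\cdot e|+N^{6\theta}|a_i\circ e|.$$

Also $N^{-2/3}/|\hat\gamma_k|\le N^{-1/15}$. For $u=\pm4$, the left side of (10) therefore differs from $a_i\cdot e$ by at most

$$4\delta|a_i\cdot e|+CN^{-4\theta}|a_i\circ e|.$$

On the event in (12), this forces $|\max_iS_{a_i}|\le C'N^{-4\theta}$. Lemma A.1 proves (12).

**Step 3: setting aside a sparse part of the noise.** Changing the order of summation gives

$$\frac{\hat X_k}{\beta(\omega_k)}=\hat\varepsilon_k+\rho_k,\qquad\rho_k=N^{-1/2}\sum_{s\in\mathbb Z}r_{ks}\varepsilon_s,$$

where

$$|r_{ks}|\le\ell_s:=C\sum_j|\beta_j|\,\big|1\{1\le s+j\le N\}-1\{1\le s\le N\}\big|.$$

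Assumption 2.2 gives $\sum_s\ell_s\le C$, and $\ell_s\le CN^{-1/2}$ at interior sites. In particular, $|\rho|_\infty=O_P(N^{-1/2})$.

Since $NB^{-q}\to0$, we may condition on $|\varepsilon_s|\le B$ for $1\le s\le N$. The innovations remain independent. Let $\mu_b$ and $\varsigma^2$ be the mean and variance of $\varepsilon_s$ given $|\varepsilon_s|\le b$. They tend to zero and one, respectively. Put

$$\xi_s=(\varepsilon_s-\mu_b)/\varsigma,\qquad d=\hat\xi+\rho/\varsigma.$$

By homogeneity, the probability to be studied is $P\{(d,v(d))\in E_0\}$.

Let $\Lambda=\{1\le s\le N:|\varepsilon_s|>b\}$. Form $J$ by independently thinning the interior sites outside $\Lambda$, so that each interior site belongs to $J$ with probability $p$. Set

$$x^0=\xi1_{(J\cup\Lambda)^c}.$$

Given $J$ and $\Lambda$, the $\xi_s$ outside $\Lambda$ are iid, standardised and bounded by $Cb$, with bounded fourth moment. We claim that, with high probability,

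$$|v(d)-v(\hat x^0)|_\infty\le\delta. \tag{13}$$

*The boundary term.* First compare $v(d)$ with $v(\hat\xi)$. The terms quadratic in $\rho$ are at most $C\sqrt n|\rho|_\infty^2=O_P(N^{-1/2})$. The cross terms are at most $CN^{-1/2}\sum_s|\varepsilon_sY_{is}|$, where

$$Y_{is}=\sigma_i^{-1}\sum_ka_{ik}'r_{ks}\overline{\hat\xi_k}.$$

This is a linear form in the centred $\xi$'s, with coefficient norm at most $\ell_s$. By (4), $\max_i|Y_{is}|\prec B\ell_s$. By Cauchy–Schwarz, the largest cross term has expectation at most $BN^{-1/2+o(1)}=o(\delta)$.

*The sparse part.* The coordinates of $\xi-x^0$ have a common mean. Subtract it and call the result $y$. Put $y'=y+2x^0$. The pairs $(y_s,y_s')$ are independent, centred and bounded by $CB$, with $Ey_s^2\le C(p+b^{-2})\le Cp$ and $Ey_s'^2\le C$. Moreover,

$$v_i(\hat\xi)-v_i(\hat x^0)=y^{\mathsf T}Q_iy'.$$

By (9), all the diagonal parts are bounded by $N^{-1}\sum_s|y_sy_s'|$, whose mean is $O(\sqrt p)$.

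The off-diagonal part is four times the average, over subsets $U$ of sites, of

$$\sum_{s\in U}y_sW_s,\qquad W_s=\sum_{s'\notin U}Q_i(s,s')y_{s'}'.$$

The scalar and vector forms of (4), together with (9), give $|W|_\infty\prec BN^{-1/2}$ and $|W|\prec1$. Applying (4) conditionally on $W$, we obtain

$$\sum_{s\in U}y_sW_s\prec\sqrt p+B^2N^{-1/2}=2N^{-2c}.$$

This proves (13).

*The Fourier coefficients.* Let $\mathcal G$ be generated by $J$, $\Lambda$ and the innovations outside $J$. With $Z$ as in Section A.2, write

$$d=\hat x^0+w+\sqrt pZ+\rho^J,\qquad\rho_k^J=N^{-1/2}\sum_{s\in J}r_{ks}\xi_s. \tag{14}$$

Then $w=\widehat{\xi1_\Lambda}+\rho/\varsigma-\rho^J$ is $\mathcal G$-measurable. The bounds on $\ell_s$ and (4) give

$$|\rho^J|_\infty\prec bN^{-3/4},\qquad|\widehat{\xi1_\Lambda}|_\infty\prec b^{-1}+BN^{-1/2}.$$

Hence, with high probability,

$$|\rho^J|_\infty\le N^{-7/10},\qquad|w|_\infty\le N^{-5c/2}. \tag{15}$$

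The same construction applies with $\rho=0$ and with $\xi$ replaced by a Gaussian vector $\gamma$ independent of $(J,\Lambda)$. Boundedness was used only through $L^r$ norms, so (13)–(15) hold in that case too. Write $\gamma^0=\gamma1_{(J\cup\Lambda)^c}$.

**Step 4: replacing the sparse part.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^m$, and define

$$\Phi_u(z,v)=P\{(z+\sqrt pG,\ v+\sqrt pg)\in E_u\},\qquad F_u(x)=\Phi_u(\hat x,v(\hat x)).$$

Each inequality in (10) involves at most $h+1$ blocks. By Lemma A.3, the absolute derivatives of $\Phi_u$ of order $j\in\{1,2,3\}$ sum to at most

$$Cp^{-j/2}(\log N)^{3/2}. \tag{16}$$

We show that, for each fixed $u$,

$$EF_{u-2}(x^0)-o(1)\le P\{(d,v(d))\in E_u\}\le EF_{u+2}(x^0)+o(1), \tag{17}$$

and that the same holds with $(x^0,d)$ replaced by $(\gamma^0,\hat\gamma)$.

Let $[\cdot]$ denote rounding to $N^{-1}(\mathbb Z+i\mathbb Z)$, and put $v^0=v(\hat x^0)$. Consider the four points

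$$
\begin{aligned}
\Pi_1&=(d,\ v(d)),&\Pi_2&=(\hat x^0+w+\sqrt p[\tilde Z],\ v^0),\\
\Pi_3&=(\hat x^0+w+\sqrt p[G],\ v^0),\quad&\Pi_4&=(\hat x^0+w+\sqrt pG,\ v^0+\sqrt pg).
\end{aligned}
$$

By (13)–(15), with high probability $\Pi_1$ and $\Pi_2$ are within the tolerances of (11). So are $\Pi_3$ and $\Pi_4$. By (15) and (16), removing $w$ changes $\Phi_u$ by $o(1)$ with high probability. Thus $P(\Pi_4\in E_u)=EF_u(x^0)+o(1)$.

It remains to compare $\Pi_2$ with $\Pi_3$. Take as alphabet the grid points of modulus at most $3\sqrt{\log N}$, and record all other values as $*$. By (7) and Bernstein's inequality, or the Gaussian tail bound, with high probability neither $[\tilde Z]$ nor $[G]$ contains a $*$.

Condition on $\mathcal G$. In the absence of a $*$, the $i$th inequality in (10) fails precisely when the letters on $H_i$ form one of a specified family of patterns. These patterns have size $h$ and use only regular indices.

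For every fixed $K$ and $\eta$, Lemma A.5 shows that, with high probability, the conditional law of the regular coordinates of $[\tilde Z]$ is $(K,\eta)$-close to that of $[G]$. The constants in Lemma A.2 depend neither on the alphabet nor on the number of patterns. That lemma therefore gives

$$P(\Pi_2\in E_u)-P(\Pi_3\in E_u)\to0.$$

Two applications of (11) now prove each inequality in (17). The Gaussian case is identical.

**Step 5: replacing the remaining noise.** Condition on $J$ and $\Lambda$, and replace the coordinates of $x^0$ by those of $\gamma^0$, one at a time.

Let $x$ be an intermediate vector with its $s$th coordinate set to zero. Insert a real value $y$ at that coordinate, and let $\mu(y)$ be the resulting argument of $\Phi_u$. It is quadratic in $y$. By (9),

$$|\mu'(y)|_\infty\le N^{-1/2}+2\max_i|(Q_ix)_s|+2|y|/N,\qquad|\mu''(y)|_\infty\le2/N.$$

By (4), $\max_i|(Q_ix)_s|\prec bN^{-1/2}$. This maximum is independent of the two variables being exchanged. By (16),

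$$\Big|\frac{d^3}{dy^3}\Phi_u(\mu(y))\Big|\le Cp^{-3/2}(\log N)^{3/2}\big(|\mu'(y)|_\infty^3+N^{-1}|\mu'(y)|_\infty\big).$$

The exchanged variables have the same first two moments. Their fourth moments are bounded, and their sixth moments are $O(b^2)$. Taylor's formula shows that each exchange costs at most $p^{-3/2}b^3N^{-3/2+o(1)}$. Summing,

$$|EF_u(x^0)-EF_u(\gamma^0)|\le N^{-1/2+15c+o(1)}\to0. \tag{18}$$

Combining (18) with both versions of (17) gives

$$P\{(\hat\gamma,v(\hat\gamma))\in E_{-4}\}-o(1)\le P\{(d,v(d))\in E_0\}\le P\{(\hat\gamma,v(\hat\gamma))\in E_4\}+o(1).$$

By (12), both outer probabilities differ by $o(1)$ from the probability that $e$ lies in the cone. All the estimates were uniform, which proves the theorem. □

### A.4 Proofs of Corollary 3.1 and Proposition 3.1

**Proof of Corollary 3.1.** Fix $z\in[0,1]$, and retain each inequality independently with probability $1-z$. The probability that $I$ satisfies all the retained inequalities is $Ez^{V(I)}$. By Theorem 3.1,

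$$Ez^{V(I)}-Ez^{V(I^*)}\to0$$

along any sequence of admissible processes and systems. These polynomials are bounded by two on the unit disc. By Vitali's theorem, each fixed coefficient tends to zero. This proves (i).

Apply Theorem 3.1 to the inequalities $I_k/f(\omega_k)\ge N^{-3}\sum_lI_l/f(\omega_l)$. The sum is positive with high probability, by Parseval's identity and the bound on $\rho$. Hence all ordinates are positive with high probability. On that event, $R(I)\le y$ means that fewer than $r$ of the numbers $(a_i-yc_i)\cdot I$ are positive. Thus (ii) follows from (i). □

**Proof of Proposition 3.1.** (i) Take a symmetric standardised law with $P(|X_t|>x)\asymp x^{-\alpha}$, where $\max(q,2)<\alpha<4$. Define $\mathcal C_N$ by

$$\Big|\sum_kx_k\cos(l\omega_k)\Big|\le\frac{\log N}{\sqrt N}\sum_kx_k,\qquad1\le l\le N/2.$$

Since $\sum_k\cos(l\omega_k)=O(1)$, Bernstein's inequality gives $P(I^*\in\mathcal C_N)\to1$.

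Let $\Gamma(l)=\sum_sX_sX_{s+l}$, with indices taken modulo $N$. Uniformly in $l$,

$$\Gamma(l)=2\sum_k|\hat X_k|^2\cos(l\omega_k)+O_P(1).$$

Outside an event of vanishing probability, $I\in\mathcal C_N$ therefore forces $\max_{1\le l\le N/2}|\Gamma(l)|\le2\sqrt N\log N$.

Choose $1/4<\kappa<1/\alpha$. With high probability, the two largest $|X_s|$ exceed $N^\kappa$. Let $l$ be their circular distance. Condition on all the moduli and all the other signs. The product of the two remaining signs has coefficient at least $N^{2\kappa}$ in $\Gamma(l)$. At least one of the four choices of these signs therefore gives $|\Gamma(l)|\ge N^{2\kappa}$. This proves (i).

(ii) Let $X_t=\pm\eta^{-1/2}$, each with probability $\eta/2$, and let $X_t=0$ otherwise. Consider samples with at most $2\eta N$ nonzero terms and with $I\neq0$. Let $\mathcal X$ consist of the resulting vectors $x=nI/\sum_kI_k$ that satisfy $|x|^2\le9n$. Then $\#\mathcal X\le e^{\kappa(\eta)N}$, where $\kappa(\eta)\to0$ as $\eta\to0$.

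Let $\mathcal C_N$ be the convex cone generated by $\mathcal X$. We have $n^{-1}\sum_k|\hat X_k|^2\to1$ in probability, and $E|\hat X_k|^4=2+O(1/N)$. Markov's inequality gives $\liminf P(I\in\mathcal C_N)\ge1/2$.

Put $\phi_k=1\{e_k>1\}-\exp(-1)$, and let $\bar e$ be the average of the $e_k$. If $e\in\mathcal C_N$, then $e/\bar e$ lies in the convex hull of $\mathcal X$. Hence

$$\max_{x\in\mathcal X}\phi\cdot x\ge\phi\cdot e/\bar e=n\{\exp(-1)+o_P(1)\}.$$

Hoeffding's inequality gives $P(\phi\cdot x>n/3)\le\exp(-2n/81)$ for each $x\in\mathcal X$. For small $\eta$, a union bound yields $P(e\in\mathcal C_N)\to0$. □
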